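# The Attainable Risk Tails of On-Line to Batch Conversions

Claude

*Autonomous unpublished manuscript*

***Abstract*—An on-line to batch conversion turns a run of an on-line algorithm on $n$ i.i.d. examples into one hypothesis, whose risk is compared with the per-trial on-line loss $M_n$. For bounded losses with no convexity assumption, we determine which tail bounds a conversion can satisfy at all confidence levels $\delta\le 1/e$ at once. The answer is an integral test, sharp up to absolute constant factors in the worst case over problems and algorithms. The test is necessary for every conversion, even one that reruns the algorithm or leaves its ensemble. It is sufficient for a randomized rule that selects from the ensemble. In particular, the bound $M_n+\alpha\sqrt{\ln(1/\delta)}$ requires $\alpha$ of order $n^{-1/3}$, whereas $n^{-1/2}$ suffices for convex losses. The bound $M_n+\alpha\ln(1/\delta)$ requires $\alpha$ of order $1/n+\sqrt{M_n\ln(nM_n+3)/n}$.**

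***Index Terms*—Lower bounds, martingales, on-line learning, risk bounds, statistical learning theory.**

## I. Introduction

In this paper, we ask how light the upper tail of the risk can be when a single hypothesis is extracted from a run of an arbitrary on-line algorithm. Let $M_n$ be the per-trial loss of the algorithm on $n$ independent and identically distributed (i.i.d.) examples. If the loss is convex, the average of the hypotheses produced during the run has risk at most $M_n+\sqrt{2\ln(1/\delta)/n}$ with probability $1-\delta$ [2]. Cesa-Bianchi and Gentile [3] and Zhang [16] sharpened this to

$$M_n+O\left(\sqrt{\frac{M_n}{n}\ln\frac{nM_n+3}{\delta}}+\frac1n\ln\frac{nM_n+3}{\delta}\right).\tag{1}$$

Without convexity, [3] comes within logarithmic factors of (1) by selecting the hypothesis with the least penalized error on the examples that follow it. That paper asks for lower bounds, and asks whether its $\ln n$ factors can be reduced to $\ln(nM_n)$.

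The two guarantees differ in another respect. The average hypothesis does not depend on $\delta$, so (1) controls the whole distribution of its risk. The selected hypothesis does depend on $\delta$, as [3] points out, so its guarantee concerns a different hypothesis at each confidence level. The natural improvement of [3] would be one hypothesis that obeys the bound at every level.

We show that this improvement is impossible by a polynomial factor, and we characterize what is possible instead. Write $u=\ln(1/\delta)$. Up to absolute constant factors in $\varepsilon$, a nontrivial bound $M_n+\varepsilon(u)$ can be guaranteed for all $u\ge1$ simultaneously if and only if

$$\frac1{\varepsilon(1)}+\int_{\{u\ge1:\ \varepsilon(u)\le1\}}\frac{du}{\varepsilon(u)}\ \le\ n\,\varepsilon(1).$$

Our main result, Theorem 4, extends this test to bounds that depend on $M_n$. It gives the following optimal orders.

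| Bound on the risk, for all $u\ge 1$ | Order of the smallest possible $\alpha$ |
|---|---|
| $M_n+\alpha\sqrt u$ | $n^{-1/3}$ |
| $M_n+\alpha u$ | $\sqrt{(\ln n)/n}$ |
| $M_n+\alpha u^p$, with $p>1$ fixed | $n^{-1/2}$ |
| $M_n+\alpha(M_n)\,u$ | $1/n+\sqrt{M_n\ln(nM_n+3)/n}$ |
| $M_n+\alpha\,(\sqrt{M_nu/n}+u/n)$ | $n^{1/5}$ |

Thus, at the scale $n^{-1/2}$, even an exponential tail is out of reach. For exponential tails, the factor $\ln(nM_n)$ proposed in [3] is both necessary and sufficient. We also show that the main theorem of [3], which competes with the best suffix of the run, has no version valid at all levels, even with any fixed powers of logarithms and any slower polynomial rate.

The obstruction comes from the end of the run. Late hypotheses may lower $M_n$ enough that the conversion cannot ignore them, yet few examples remain to confirm their quality. We construct problems in which no other use of the sample provides that confirmation. Applying the construction at many scales at once produces the integral.

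High-probability conversions go back to Littlestone [9]. Later work includes data-driven conversions [5], excess risk bounds under curvature assumptions [15], and reweightings that are never worse than a random iterate in expectation [1]. We know of no earlier lower bound for conversions that couples different confidence levels. Such effects are known in other problems. Devroye *et al.* [6] showed that sub-Gaussian mean estimators must depend on $\delta$ when only a finite variance is assumed. Limits on regret tails in bandits appear in [11] and [13]. Cesari and Colomboni [4] showed that no constant stepsize makes stochastic subgradient methods optimal at all levels on unbounded domains. In our setting the losses are bounded, there is no exploration, and the lower bound is not tied to a family of methods.

*Notation:* A *problem* consists of spaces $\mathcal X,\mathcal Y,\mathcal D$ and a loss $\ell:\mathcal D\times\mathcal Y\to[0,1]$. All maps are assumed measurable. A *hypothesis* is a map $H:\mathcal X\to\mathcal D$, with risk $R(H)=\mathbb E\,\ell(H(X),Y)$. The examples $Z_t=(X_t,Y_t)$, $t=1,\dots,n$, are i.i.d. An *on-line algorithm* produces an *ensemble* $H_0,\dots,H_{n-1}$, where $H_t$ is a function of $Z_1,\dots,Z_t$. We write $x_+=\max\{x,0\}$ and

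$$\ell_t=\ell(H_{t-1}(X_t),Y_t),\qquad M_{t,n}=\frac1{n-t}\sum_{i=t+1}^n\ell_i,\qquad M_n=M_{0,n}.$$

## II. A Lower Bound for Arbitrary Conversions

We first define the bounds under study. A *conversion* is any map, possibly randomized, from the sample to a hypothesis $\hat H$. Its random choices are made once, at training time, and are included in all probabilities.

Fix $n$. A *profile* is a function $\varepsilon:[0,1]\times[1,\infty)\to(0,\infty]$ that is nondecreasing in each argument. A conversion *attains* $\varepsilon$ if, for every distribution of the examples,

$$\mathbb P\big(R(\hat H)>M_n+\varepsilon(M_n,u)\big)\le e^{-u}\qquad\text{for all }u\ge1.\tag{2}$$

The profile is *attainable* if, for every problem and every on-line algorithm, some conversion attains it. The conversion may be tailored to the problem, the algorithm, $n$, and $\varepsilon$.

Define

$$J_\varepsilon(m)=\int_{\{u\ge 1:\ \varepsilon(m,u)\le m\}}\frac{du}{\varepsilon(m,u)}\ +\sup_{u\ge 1:\ \varepsilon(m,u)\le1}\frac{u}{\varepsilon(m,u)},$$

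where an empty supremum is $0$. We say that $\varepsilon$ *passes the test* if

$$J_\varepsilon(m)\le n\min\Big\{1,\frac{\varepsilon(m,1)}{m}\Big\}\qquad\text{for all }m\in[0,1].\tag{3}$$

At $m=0$ the minimum is taken to be $1$.

The lower bound uses *coin problems*. In these, $\mathcal X$ is a single point, $\mathcal D$ is a finite set of coins, $\mathcal Y=\{0,1\}^{\mathcal D}$, and $\ell(d,y)=y_d$. Each example records one independent toss of every coin. Every hypothesis is a coin, and its risk is the mean of that coin.

The following lemma builds a group of coins in which a good coin can be found after $n-k$ tosses. Even after all $n$ tosses, however, no coin can be trusted much more than $k$ fresh tosses would justify.

*Lemma 1:* Let $0\le g<b<1$, let $k\in\{0,\dots,n\}$, let $a\ge1$, and set

$$\kappa=\Big(1+\frac{(b-g)^2}{b(1-b)}\Big)^k.$$

There exist $N\ge1$ and $\pi\in(0,1)$ with the following properties. Let each of $N$ coins independently be *good* (mean $g$) with probability $\pi$ and *bad* (mean $b$) otherwise, and toss each coin $n$ times.

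(a) The *leader*, that is, the first coin with the fewest ones in the first $n-k$ tosses, is good with probability at least $1-2/a$.

(b) With probability at least $1-1/a$, every coin has posterior probability at least $1/(5a^3\kappa)$ of being bad, given all the tosses.

The situation resembles decoding with an erasure option, introduced by Forney [7]. Hayashi and Tan [8] showed that, for random codes near capacity, the undetected error exponent is governed by the gap to capacity. The last $k$ tosses play the role of that gap here.

*Proof:* Let $P_g$ and $P_b$ be the laws of the tosses of a good and a bad coin. Let $\Lambda_s$ be the likelihood ratio of $P_g$ to $P_b$ on the first $s$ tosses, which is nonincreasing in the number of ones. Put $t=n-k$. Since $\Lambda_t$ takes finitely many values, some $y>0$ maximizes $yP_g(\Lambda_t\ge y)$. With $q=P_g(\Lambda_t\ge y)>0$, we have

$$P_g(\Lambda_t\ge v)\le qy/v\qquad\text{for all }v>0.\tag{4}$$

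Define $\pi$ by $(1-\pi)/\pi=y/a$, and let $N=\lceil a/(\pi q)\rceil$. Then $a\le N\pi q\le2a$. After $s$ tosses, the posterior odds that a coin is good are $a\Lambda_s/y$.

The probability that no coin has $\Lambda_t\ge y$ is at most $(1-\pi q)^N\le e^{-a}\le1/a$. If some coin has $\Lambda_t\ge y$, then so does the leader, whose posterior odds at time $t$ are then at least $a$. This proves (a).

For (b), write $\Lambda_n=\Lambda_t\Lambda'$, where $\Lambda'$ is the likelihood ratio of the last $k$ tosses. Under $P_g$, the factor $\Lambda'$ is positive, independent of $\Lambda_t$, and has mean

$$\Big(\frac{g^2}{b}+\frac{(1-g)^2}{1-b}\Big)^k=\kappa.$$

Let $z=4a^2\kappa$. Conditioning on $\Lambda'$ and using (4) gives $P_g(\Lambda_n\ge zy)\le q\kappa/z$. Also, $P_b(\Lambda_n\ge zy)\le P_g(\Lambda_n\ge zy)/(zy)$. Hence the probability that some coin has $\Lambda_n\ge zy$ is at most

$$N\Big(\pi+\frac{1-\pi}{zy}\Big)\frac{q\kappa}{z}=N\pi q\Big(1+\frac1{az}\Big)\frac\kappa z\le\frac{4a\kappa}{z}=\frac1a.$$

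Outside this event, every coin has posterior probability at least $1/(1+az)\ge1/(5a^3\kappa)$ of being bad. □

The next proposition uses one such group for each scale of risk.

*Proposition 2:* Suppose that for every coin problem and every on-line algorithm, some conversion attains the profile $\varepsilon$. Then $5000\,\varepsilon$ passes the test.

*Proof:* Fix $m\in[0,1]$, and write $C=5000$ and $\varepsilon_u=\varepsilon(m,u)$. By (2) and monotonicity,

$$\mathbb P\big(M_n\le m,\ R(\hat H)>M_n+\varepsilon_u\big)\le e^{-u}.\tag{5}$$

This remains true when the means of the coins are drawn at random.

*Step 1: A single coin.* Suppose that $\varepsilon_u\le1/2$ and that the only coin has mean $p>\varepsilon_u$. Then $M_n=0$ with probability $(1-p)^n$, so $(1-p)^n\le e^{-u}$. Letting $p\downarrow\varepsilon_u$ and using $1-x\ge e^{-2x}$ on $[0,1/2]$, we get

$$u\le2n\varepsilon_u\qquad\text{whenever }\varepsilon_u\le1/2.\tag{6}$$

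If $C\varepsilon_1>m$, the integral in $J_{C\varepsilon}(m)$ vanishes and (6) gives $J_{C\varepsilon}(m)\le 2n/C\le n$, as required. So assume $C\varepsilon_1\le m$, and put $r=m/4$. Then

$$r\le 1/4,\qquad r\ge1250\,\varepsilon_1,\qquad n\varepsilon_1\ge1/2,\qquad nr\ge625.$$

Now let the only coin have mean $r$. Then $nM_n$ is binomial with variance $\sigma^2=nr(1-r)\ge468$. By the Berry–Esseen theorem (see [14]), its standardized distribution function is within $1/\sigma<0.05$ of the normal distribution function $\Phi$. If $\varepsilon_1<\frac18\sqrt{r/n}$, then $n\varepsilon_1/\sigma<0.15$, and

$$\mathbb P(M_n<r-\varepsilon_1)\ge\Phi(-0.15)-0.05>1/e.$$

This contradicts (5). Therefore

$$\varepsilon_1\ge\tfrac18\sqrt{r/n}.\tag{7}$$

*Step 2: Many groups.* For $j\ge1$, let $a_j=100\cdot2^j$ and $x_j=a_j\varepsilon_1$. Whenever $x_j\le1/2$, let $I_j=\sup\{u:\varepsilon_u\le x_j\}$, which is finite by (6). From (5),

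$$\mathbb P\big(M_n\le m,\ R(\hat H)>M_n+x_j\big)\le e^{-I_j}.\tag{8}$$

Let $S$ be either the set $\{j:x_j\le2r\}$ or a singleton $\{j\}$ with $x_j\le1/2$. We claim that

$$\sum_{j\in S}\frac{I_j}{x_j}\le\frac{2600\,n\varepsilon_1}{r}.\tag{9}$$

By (7), the indices with $I_j<50j$ contribute at most $\sum_{j\ge1}50j/x_j=1/\varepsilon_1\le64n\varepsilon_1/r$. Let $S'$ consist of the remaining indices of $S$. For $j\in S'$, set

$$d_j=\min\{x_j/2,\ r\},\qquad k_j=\min\Big\{n,\ \Big\lfloor\frac{rI_j}{36x_jd_j}\Big\rfloor\Big\}.$$

Note that $d_j\ge100\varepsilon_1$. For both choices of $S$, the sum of any collection of the $d_j$ is at most twice its largest member.

For each $j\in S'$, take an independent group of coins from Lemma 1 with $g=r-d_j$, $b=r+x_j$, $k=k_j$, and $a=a_j$. Since $b\le3/4$,

$$\frac{(b-g)^2}{b(1-b)}\le\frac{9x_j^2}{r+x_j}\le\frac{18x_jd_j}{r},$$

so this group has $\kappa\le e^{I_j/2}$. Add one *default* coin of mean $r$.

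The on-line algorithm takes $H_t$ to be the leader of group $j$, where $j$ is the largest index in $S'$ with $t\ge n-k_j$. If there is no such index, $H_t$ is the default coin.

Let $G=\sum_{j\in S'}k_jd_j$, and suppose for contradiction that $G\ge68n\varepsilon_1$. We bound the probability of the event $E=\{M_n<r-\varepsilon_1\}$ from both sides.

By Lemma 1(a), all leaders are good with probability at least $1-\sum_j2/a_j\ge0.98$. In that case every $R(H_t)$ is at most $r$, and

$$\sum_{t=0}^{n-1}R(H_t)\le nr-G/2\le nr-34n\varepsilon_1.$$

Given the means of the coins, $\sum_t(\ell_{t+1}-R(H_t))\mathbf 1\{R(H_t)\le r\}$ is a sum of martingale differences with second moment at most $nr$. By Chebyshev's inequality and (7), it is at most $4\sqrt{nr}\le32n\varepsilon_1$ with probability at least $15/16$. Hence $\mathbb P(E)>0.9$.

On the other hand, by (5), the probability that $E$ occurs and $\hat H$ is the default coin is at most $1/e$. Let $B_j$ be the event of Lemma 1(b) for group $j$, and let

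$$F_j=E\cap B_j\cap\{\hat H\text{ belongs to group }j\}.$$

The event $F_j$ is determined by the sample and the random choices of the conversion. Conditionally on these, on $F_j$ the coin $\hat H$ is bad with probability at least $e^{-I_j/2}/(5a_j^3)$. If it is bad, then $R(\hat H)=r+x_j>M_n+x_j$. Thus (8) and $I_j\ge50j$ give

$$\mathbb P(F_j)\le5a_j^3e^{-I_j/2}\le 5a_j^3e^{-25j}\le1/a_j.$$

Since $\mathbb P(B_j^c)\le1/a_j$, we obtain $\mathbb P(E)\le1/e+\sum_j2/a_j<0.4$, a contradiction.

So $G<68n\varepsilon_1$. As $d_j\ge100\varepsilon_1$, no $k_j$ equals $n$, and therefore

$$\sum_{j\in S'}\frac{I_j}{x_j}\le\frac{36}{r}\sum_{j\in S'}(k_j+1)d_j\le\frac{36}{r}(68n\varepsilon_1+2r)\le\frac{2484\,n\varepsilon_1}{r}.$$

The last step uses $2r\le1/2\le n\varepsilon_1$. This proves (9).

*Step 3: From scales to the integral.* Given $u$ with $\varepsilon_u\le1/4$, let $j\ge1$ be the least index with $\varepsilon_u\le x_j$. Then

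$$x_j\le\max\{200\varepsilon_1,2\varepsilon_u\}\le\min\{200\varepsilon_u,1/2\}\qquad\text{and}\qquad u\le I_j.$$

If moreover $\varepsilon_u\le r$, then $x_j\le2r$. Consequently,

$$\int_{\{\varepsilon_u\le r\}}\frac{du}{\varepsilon_u}\le200\sum_{j:\,x_j\le2r}\frac{I_j}{x_j},\qquad \sup_{\varepsilon_u\le1/4}\frac u{\varepsilon_u}\le200\max_{j:\,x_j\le1/2}\frac{I_j}{x_j}.$$

Applying (9) to both terms yields

$$J_{C\varepsilon}(m)\le\frac{400\cdot2600}{C}\cdot\frac{n\varepsilon_1}{r}=\frac{832\,n\varepsilon_1}{m}\le n\,\frac{C\varepsilon_1}{m},$$

which is (3) for $C\varepsilon$. □

## III. A Selection Rule That Matches the Lower Bound

In this section we show that every profile passing the test is attained, up to a constant factor, by a member of the ensemble. As in [2] and [3], we evaluate each hypothesis on the examples that follow it:

$$\rho_t=\frac1{n-t}\sum_{i=t+1}^n\ell(H_t(X_i),Y_i).$$

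The test detects logarithmic factors, so we cannot afford a plain union bound over the ensemble or over the possible sizes of the variance. The next lemma removes the second of these. It uses the standard inequality (see, e.g., [10])

$$\mathbb E\,e^{\lambda(\mathbb EV-V)}\le e^{\lambda^2\mathbb EV^2/2}\qquad(V\ge0,\ \lambda\ge0),\tag{10}$$

which follows from $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Conditioning on the unordered sample is a classical device from sampling without replacement [12].

*Lemma 3:* For every on-line algorithm and every $y>0$, with probability at least $1-4e^{-y^2/2}$,

$$\sum_{t=0}^{n-1}\min\{\rho_t,\tau\}\le nM_n+(y+2)\sqrt{2n\tau}\qquad\text{for all }\tau>0.$$

*Proof:* Let $\mathcal G_t$ be the $\sigma$-field of events that are invariant under permutations of $Z_{t+1},\dots,Z_n$. These $\sigma$-fields increase with $t$. The loss $\ell_{t+1}$ is $\mathcal G_{t+1}$-measurable, and exchangeability gives $\mathbb E[\ell_{t+1}\mid\mathcal G_t]=\rho_t$.

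Fix $\theta\in\{1,\frac12,\frac14,\dots\}$ and let $c_t=\min\{1,\theta/\rho_t\}$, where $\theta/0=\infty$. Consider the martingale

$$S_s=\frac1{\sqrt{n\theta}}\sum_{t<s}c_t(\rho_t-\ell_{t+1}).$$

Its increments are at most $\sqrt{\theta/n}\le1$. The conditional second moment of $c_t\ell_{t+1}/\sqrt{n\theta}$ is at most

$$v_t(\theta)=\frac{c_t^2\rho_t}{n\theta}=\frac1n\min\Big\{\frac{\rho_t}\theta,\frac\theta{\rho_t}\Big\}\le\frac1n.$$

Let $\nu$ be the first time $s$ at which $S_s\ge1$. Kolmogorov's maximal inequality gives $\mathbb P(\nu\le n)\le\mathbb E\sum_tv_t(\theta)$. On $\{\nu\le n\}$ we have $S_\nu\le2$, and repeated use of (10) gives $\mathbb E[e^{y(S_n-S_\nu)}\mid\mathcal G_\nu]\le e^{y^2/2}$. By Markov's inequality,

$$\mathbb P(S_n>y+2)\le e^{-y^2/2}\ \mathbb E\sum_tv_t(\theta).$$

For each $t$, summing two geometric series gives $\sum_\theta v_t(\theta)\le4/n$. Hence, with probability at least $1-4e^{-y^2/2}$, we have $S_n\le y+2$ for every $\theta$. In that case

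$$\sum_t\min\{\rho_t,\theta\}=\sum_tc_t\rho_t\le nM_n+(y+2)\sqrt{n\theta}.$$

To conclude, choose $\theta\in[\tau,2\tau)$ when $\tau\le1$, and $\theta=1$ otherwise. □

We now describe the rule. Let $\varepsilon$ pass the test, and write $m=M_n$ and $\varepsilon_u=\varepsilon(M_n,u)$. If $\varepsilon_1>1$, output $H_0$. Otherwise let $\gamma=\min\{1,\varepsilon_1/m\}$, and for $k=1,\dots,n$ define the penalty

$$p_k=\max\Big\{3\sqrt{mv/k}\ :\ v\in\{1,2,4,\dots\},\ \ \varepsilon_v\le\min\{m,\sqrt{mv/k}\}\Big\}.$$

An empty maximum is $0$, and by (3) only values $v\le n$ can occur. For $\tau>0$, let

$$w_t(\tau)=(\tau-\rho_t-p_{n-t})_+\,\mathbf 1\{n-t>\gamma n/2\},\qquad W(\tau)=\sum_{t=0}^{n-1}w_t(\tau).$$

Let $\hat\tau$ be the least $\tau\ge\varepsilon_1$ such that $W(\tau)\ge\sqrt{n\tau}$. It exists because $W$ is continuous and eventually grows linearly. The rule outputs

$$\hat H=H_T,\qquad\text{where }T=t\text{ with probability }w_t(\hat\tau)/W(\hat\tau).\tag{11}$$

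We can now state the main result.

*Theorem 4:* Let $n\ge1$ and let $\varepsilon$ be a profile.

(i) If $\varepsilon$ is attainable, then $5000\,\varepsilon$ passes the test (3).

(ii) If $\varepsilon$ passes the test (3), then rule (11) attains $500\,\varepsilon$ for every problem and every on-line algorithm.

We have not optimized the constants. To compare with [3], where $\delta$ is given in advance, fix $u_0\ge1$. Let $\varepsilon(m,u)=2(\sqrt{mu_0/n}+u_0/n)$ for $u\le u_0$, and $\varepsilon(m,u)=\infty$ for $u>u_0$. Then $J_\varepsilon(m)\le2u_0/\varepsilon(m,1)$, so the test is passed. At one prescribed level, randomized selection therefore needs no logarithm of $n$ or of $nM_n$. The larger rates in the table are the price of serving all levels with one hypothesis.

*Proof:* Part (i) follows from Proposition 2. For (ii), by monotonicity it suffices to show, for each $u\in\{1,2,4,\dots\}$, that

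$$F=\{R(\hat H)>m+500\varepsilon_u\}$$

has probability at most $e^{-2u}$. Since $F$ requires $\varepsilon_u\le1$, we consider only samples for which this holds. Then (3) gives $u/\varepsilon_u\le\gamma n$. As $\gamma\le 1$ and $\gamma m\le\varepsilon_1$, it follows that

$$\frac un\le\varepsilon_u,\qquad\frac{mu}{n}\le\varepsilon_u^2,\qquad k\varepsilon_u\ge\frac u2\quad\text{for all }k>\frac{\gamma n}2.\tag{12}$$

We first bound the total penalty. Let $v$ range over the powers of two with $\varepsilon_v\le m$. For $v\ge2$ we have $v/\varepsilon_v\le2\int_{v/2}^vds/\varepsilon_s$, and $1/\varepsilon_1$ is at most the supremum in $J_\varepsilon(m)$. Hence

$$\sum_{k=1}^np_k\le\sum_v\ \sum_{k\le mv/\varepsilon_v^2}3\sqrt{\frac{mv}k}\le6m\sum_v\frac v{\varepsilon_v}\le12mJ_\varepsilon(m)\le12n\varepsilon_1.\tag{13}$$

Next we bound $\hat\tau$. Let $A$ be the event of Lemma 3 with $y=3\sqrt u$, and put $\tau=m+400\varepsilon_u$. At most $\gamma n/2$ indices are excluded by the indicator in $w_t$, so

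$$W(\tau)\ge n\tau-\sum_t\min\{\rho_t,\tau\}-\sum_kp_k-\frac{\gamma n\tau}2.$$

We have $\gamma\tau\le401\varepsilon_u$ and $1+\sqrt2(y+2)\le9\sqrt u$. By (12), also $\tau u/n\le401\varepsilon_u^2$. Together with (13), these show that on $A$

$$\frac{W(\tau)-\sqrt{n\tau}}{n}\ge\big(400-12-200.5-9\sqrt{401}\big)\varepsilon_u>0.$$

Thus $\hat\tau\le m+400\varepsilon_u$ on $A$.

Now introduce the standardized errors

$$\xi_t=\sqrt{n-t}\ \frac{(R(H_t)-\rho_t)_+}{\sqrt{R(H_t)}},$$

with $\xi_t=0$ if $R(H_t)=0$. Given $Z_1,\dots,Z_t$, the quantity $\rho_t$ is an average of i.i.d. nonnegative variables with mean $R(H_t)$ and second moment at most $R(H_t)$. By (10), $\mathbb P(\xi_t\ge x)\le e^{-x^2/2}$ for $x>0$. Integrating gives

$$\mathbb E\big[\xi_t\mathbf 1\{\xi_t\ge y\}\big]\le(y+1/y)e^{-y^2/2}.\tag{14}$$

Suppose that $A$ holds, that $w_t(\hat\tau)>0$, and that $R(H_t)>m+500\varepsilon_u$. Put $k=n-t$. Then $k>\gamma n/2$ and $\rho_t<m+400\varepsilon_u-p_k$. Since $x\mapsto(x-\rho_t)/\sqrt x$ is increasing,

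$$\xi_t^2\ge\frac{k(100\varepsilon_u+p_k)^2}{m+500\varepsilon_u}\ge\frac{k(97\varepsilon_u)^2+k(3\varepsilon_u+p_k)^2}{m+500\varepsilon_u}.$$

By (12), the first term of the numerator is at least $9u\cdot501\varepsilon_u$. If $\varepsilon_u\le m$, the definition of $p_k$ makes the second term at least $9um$. If $\varepsilon_u>m$, the denominator is at most $501\varepsilon_u$. In both cases $\xi_t\ge3\sqrt u=y$.

Moreover, $R(H_t)\ge\hat\tau$. The same monotonicity therefore bounds the probability of drawing this index:

$$\frac{w_t(\hat\tau)}{W(\hat\tau)}\le\frac{\hat\tau-\rho_t}{\sqrt{n\hat\tau}}\le\frac{\xi_t}{\sqrt{n(n-t)}}.$$

Using (14) and $\sum_{k\le n}(nk)^{-1/2}\le2$, we conclude that

$$\mathbb P(F)\le\mathbb P(A^c)+\sum_{t=0}^{n-1}\frac{\mathbb E[\xi_t\mathbf 1\{\xi_t\ge y\}]}{\sqrt{n(n-t)}}\le\Big(4+2y+\frac2y\Big)e^{-y^2/2}\le11\sqrt u\,e^{-9u/2}\le e^{-2u}.\qquad\square$$

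## IV. Consequences for Specific Bounds

By Theorem 4, the smallest attainable multiple of a profile and the smallest multiple that passes the test agree up to absolute constant factors. We begin with bounds that do not depend on $M_n$.

*Corollary 5:*

(a) Fix $p>0$. As $n\to\infty$, the infimum of the $\alpha$ for which $\alpha u^p$ is attainable has order $n^{-p/(1+p)}$ if $p<1$, order $\sqrt{(\ln n)/n}$ if $p=1$, and order $n^{-1/2}$ if $p>1$.

(b) Fix a nondecreasing $\varphi:[1,\infty)\to(0,\infty)$. There is a constant $K$ such that $K\varphi(u)/\sqrt n$ is attainable for every $n$ if and only if $\int_1^\infty du/\varphi(u)<\infty$.

*Proof:* Let $\varepsilon_u$ be a profile that does not depend on $m$. If $\varepsilon_1>1$, it passes the test trivially. Otherwise (3) is most restrictive at $m=1$, where it reads $J_\varepsilon(1)\le n\varepsilon_1$. Let

$$Q=\frac1{\varepsilon_1}+\int_{\{\varepsilon_u\le1\}}\frac{du}{\varepsilon_u}.$$

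Since $u/\varepsilon_u\le1/\varepsilon_1+\int_1^uds/\varepsilon_s$, we have $Q\le J_\varepsilon(1)\le2Q$.

In (a), the test therefore compares $n\alpha^2$ with $1+\int_1^{\alpha^{-1/p}}u^{-p}\,du$. In the three cases the latter has order $\alpha^{1-1/p}$, $\ln(e/\alpha)$, and $1$, respectively. Solving for $\alpha$ gives the claim.

In (b), the test compares $K^2\varphi(1)$ with $1/\varphi(1)+\int_{\{K\varphi\le\sqrt n\}}du/\varphi(u)$. This is bounded in $n$ exactly when the full integral converges. □

Next we consider bounds that improve when the on-line loss is small.

*Corollary 6:*

(a) Let $\alpha^*(m)=1/n+\sqrt{m\ln(nm+3)/n}$. The profile $1000\,\alpha^*(m)\,u$ is attainable. Conversely, there is an absolute constant $c>0$ such that every attainable profile of the form $\alpha(m)\,u$ has $\alpha(m)\ge c\,\alpha^*(m)$ for all $m\in[0,1]$.

(b) The infimum of the $K$ for which $K(\sqrt{mu/n}+u/n)$ is attainable has order $n^{1/5}$.

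The deviation terms in (1) and in [3, eq. (9)] are at most $O(\ln^2n)$ times $\sqrt{M_nu/n}+u/n$. By (b), neither is attainable for large $n$, even after multiplication by $n^{\beta}$ for any fixed $\beta<1/5$.

*Proof:* (a) Write $\alpha=\alpha(m)$ and $L=nm$. Then $J_\varepsilon(m)=(1+(\ln(m/\alpha))_+)/\alpha$ if $\alpha\le1$, and $J_\varepsilon(m)=0$ otherwise.

Take $\alpha=2\alpha^*(m)$. If $\alpha\ge m$, then $J_\varepsilon(m)\le1/\alpha\le n$. If $\alpha<m$, then $J_\varepsilon(m)\le2\ln(L+3)/\alpha\le n\alpha/m$. So the test is passed, and Theorem 4(ii) applies.

Conversely, suppose that $\alpha(m)u$ passes the test. Then $n\alpha\ge1$. We need $n\alpha$ to be at least a constant times $1+\sqrt{L\ln(L+3)}$. This is clear if $L\le1$ or $n\alpha\ge L^{3/4}$. In the remaining case $m/\alpha>L^{1/4}>1$, and (3) gives $(n\alpha)^2\ge L(1+\frac14\ln L)$.

(b) For this profile, the integral in $J_\varepsilon(m)$ is at most $2n/K^2$. The supremum is at most $n/K$. Since $u/\varepsilon\le u/\varepsilon^2$ when $\varepsilon\le1$, it is also at most $n/(K^2m)$, and hence at most the geometric mean of these two bounds. For $K\ge1$ we obtain

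$$J_\varepsilon(m)\le3n\min\Big\{\frac1K,\ \frac1{K^{3/2}\sqrt m}\Big\}.$$

As $\varepsilon(m,1)/m\ge K/\sqrt{nm}$, the test is passed with $K=3n^{1/5}$.

Conversely, suppose that the test is passed. Taking $m=0$ shows that $K\ge1$, and we may assume $K\le n/4$. For $m=1/K$ and $u=n/(4K)$, we have $\varepsilon(m,u)=3/4$ and $\varepsilon(m,1)\le2\sqrt{K/n}$. Then (3) gives $n/(3K)\le2K^{3/2}\sqrt n$, that is, $K^{5/2}\ge\sqrt n/6$. □

Finally, [3, Theorem 4] compares the selected hypothesis with every suffix of the run. For each given $\delta\le1/4$, it implies a bound of the form

$$\mathbb P\Big(R(\hat H)>\min_{0\le t<n}\Big\{M_{t,n}+\frac{K\ln^p(n/\delta)}{(n-t)^q}\Big\}\Big)\le\delta\tag{15}$$

with $p=1$ and $q=1/2$. Here dependence on $\delta$ is unavoidable for every choice of exponents.

*Theorem 7:* For all $1\le k\le n$, there are a finite problem and an on-line algorithm with the following property. If a conversion satisfies

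$$\mathbb P\big(R(\hat H)>M_{n-k,n}+\tfrac14\big)\le\tfrac14$$

for every distribution, then for some distribution

$$\mathbb P\big(R(\hat H)\ge M_n+\tfrac14\big)\ge4^{-k-8}.$$

Consequently, for any fixed $K,p,q>0$ and all large $n$, there are a problem and an algorithm for which no single conversion satisfies (15) for all distributions and all $\delta\le1/4$.

*Proof:* Take one group from Lemma 1 with $g=0$, $b=3/4$, and $a=12$, so that $\kappa=4^k$. Add a default decision whose loss is always $1/2$. The algorithm uses the default for the first $n-k$ trials and the leader afterwards.

The event $E=\{M_{n-k,n}=0\}$ has probability at least $5/6$, and it implies $M_n\le1/2$. By assumption, the probability that $E$ occurs and $\hat H$ is the default is at most $1/4$. Hence, with probability at least $\frac56-\frac14-\frac1{12}=\frac12$, the event $E$ occurs, $\hat H$ is a coin, and the event of Lemma 1(b) occurs. Conditionally on this, $\hat H$ is bad with probability at least $4^{-k}/8640$. In that case $R(\hat H)=3/4\ge M_n+1/4$. Since $17280\le4^8$, some realization of the means gives the first claim.

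For the second claim, take $k=\lceil(4K\ln^p(4n))^{1/q}\rceil$, which is at most $n$ for large $n$. Then (15) with $\delta=1/4$ and $t=n-k$ implies the hypothesis of the first claim. For $\delta=4^{-k-9}$, the penalty at $t=0$ in (15) tends to zero as $n\to\infty$. For large $n$ this contradicts the conclusion of the first claim. □

## V. Discussion, Conclusions, and Open Problems

We have characterized, up to absolute constants, the risk tails that can be guaranteed in terms of the on-line loss when the loss is only assumed to be bounded. Selection from the ensemble, the approach of [2] and [3], turns out to be optimal up to those constants among all conversions. The gap between (1) and Corollaries 5 and 6 is thus caused by the lack of convexity, and no better procedure can close it.

Rule (11) is randomized. If one instead outputs an index of largest weight, the last display in the proof of Theorem 4 is replaced by the union bound $\mathbb P(F)\le(n+4)e^{-9u/2}$. This deterministic rule attains $500\,\varepsilon(m,u+\ln n)$. We have not determined whether the shift by $\ln n$ can be removed for every profile.

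Our lower bounds are worst-case statements, and the number of coins may be exponential in $n$. It would be interesting to know whether the same tails are forced for a specific algorithm such as the Perceptron.

The lower bound of Proposition 2 also applies to selection in binary classification: take the vector of tosses as the instance, $0$ as the label, and the coordinates as classifiers. In that setting, however, a conversion could output a classifier that is not a coordinate, and our argument does not cover it. We leave open whether such conversions can attain sub-Gaussian tails at the scale $n^{-1/2}$.

## References

[1] A. Bhaskara, A. Cutkosky, R. Kumar, and M. Purohit, "Adaptive weighted averaging," arXiv:2606.12763, 2026.

[2] N. Cesa-Bianchi, A. Conconi, and C. Gentile, "On the generalization ability of on-line learning algorithms," *IEEE Trans. Inf. Theory*, vol. 50, no. 9, pp. 2050–2057, 2004.

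[3] N. Cesa-Bianchi and C. Gentile, "Improved risk tail bounds for on-line algorithms," *IEEE Trans. Inf. Theory*, vol. 54, no. 1, pp. 386–390, 2008.

[4] T. Cesari and R. Colomboni, "Optimal last-iterate learning rates for stochastic subgradient and proximal point methods with constant stepsizes," arXiv:2612.11644, 2026.

[5] O. Dekel and Y. Singer, "Data-driven online to batch conversions," in *Advances in Neural Information Processing Systems 18*, 2005.

[6] L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira, "Sub-Gaussian mean estimators," *Ann. Stat.*, vol. 44, no. 6, pp. 2695–2725, 2016.

[7] G. D. Forney, Jr., "Exponential error bounds for erasure, list, and decision feedback schemes," *IEEE Trans. Inf. Theory*, vol. 14, no. 2, pp. 206–220, 1968.

[8] M. Hayashi and V. Y. F. Tan, "Asymmetric evaluations of erasure and undetected error probabilities," *IEEE Trans. Inf. Theory*, vol. 61, no. 12, 2015.

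[9] N. Littlestone, "From on-line to batch learning," in *Proc. 2nd Ann. Workshop Comput. Learning Theory*, 1989, pp. 269–284.

[10] A. Maurer, "A bound on the deviation probability for sums of non-negative random variables," *J. Inequal. Pure Appl. Math.*, vol. 4, no. 1, 2003.

[11] A. Salomon and J.-Y. Audibert, "Robustness of anytime bandit policies," arXiv:1107.4506, 2011.

[12] R. J. Serfling, "Probability inequalities for the sum in sampling without replacement," *Ann. Stat.*, vol. 2, no. 1, pp. 39–48, 1974.

[13] D. Simchi-Levi, Z. Zheng, and F. Zhu, "Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk," arXiv:2304.04341, 2023.

[14] P. van Beek, "An application of Fourier methods to the problem of sharpening the Berry–Esseen inequality," *Z. Wahrsch. Verw. Gebiete*, vol. 23, pp. 187–196, 1972.

[15] D. van der Hoeven, N. Zhivotovskiy, and N. Cesa-Bianchi, "High-probability risk bounds via sequential predictors," arXiv:2308.07588, 2023.

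[16] T. Zhang, "Data dependent concentration bounds for sequential prediction algorithms," in *Proc. 18th Ann. Conf. Learning Theory*, 2005, pp. 173–187.
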